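# A CRITICAL ANGLE FOR SCRATCH REMOVAL BY $\ell_1$ LOW-RANK APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study which parts of a thin scratch survive when a low-rank image is approximated in the entrywise $\ell_1$ norm under a rank constraint. The main result concerns a monotone, piecewise $C^1$ scratch of width $w$, a background of rank $o(1/w)$, and globally best approximations whose rank is of order $1/w$. It is proved that as $w\to0$, along subsequences, the scratch is cut at a critical value of $\sin2\theta$ divided by the contrast, where $\theta$ is its local inclination. Above this value the scratch disappears asymptotically, and below it more than half is reproduced. The mass of the retained arcs is determined up to a factor of two. The proof uses a sharp elimination lemma, which also gives the exact approximation error of a straight scratch in an explicit range of ranks. For bounded outliers on an arbitrary set, a recovery bound is obtained that requires no incoherence and does not depend on the matrix size.

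*2020 Mathematics Subject Classification.* 41A46, 65F55, 90C26, 94A08.

*Key words and phrases.* Robust low-rank matrix recovery, entrywise $\ell_1$ norm, best approximation, inpainting.

## 1. Introduction

This paper deals with the solutions of the robust low-rank approximation problem

$$\min_{\operatorname{rank}(X)\le r}\ \sum_{i,j}|a_{ij}-x_{ij}|\tag{1.1}$$

when $A$ is a scratched image. Hosseini and Uschmajew [9, Sec. 4.2.3] used (1.1) to test a gradient sampling method on algebraic varieties. In their experiment the diagonal scratches disappeared, while some scratches along the axes stayed. They suggested that the latter might be compatible with the rank constraint.

This accounts for a segment exactly parallel to an axis, which has rank one. However, an oblique scratch also contains rectangles that can be fitted with spare rank. We therefore ask what happens between the axis and the diagonal. Does a curved scratch fade gradually as it turns, or is there a critical angle?

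As a main result, we prove that for thin monotone scratches there is a critical angle, and that the transition is discontinuous. Consider a scratch of width $w$ and contrast one along the graph of a nondecreasing, piecewise $C^1$ function with inclination $\theta$. Let the background have rank $o(1/w)$, and let $rw\to\lambda>0$. Then, along subsequences, there is a number $s_*>0$ with the following properties (Theorem 5.1).

(i) On the rows where $\sin2\theta>s_*$, best approximations agree with the clean image up to an error $o(w)$. The mass of the scratch is of order $w$.

(ii) On the rows where $s=\sin2\theta<s_*$, they agree with the scratched image up to asymptotically at most the fraction $\sqrt s/(\sqrt s+\sqrt{s_*})<1/2$ of the local mass of the scratch.

The quantity $\sin2\theta$ comes from an exact formula. For a straight scratch of length $\ell$, width $w$ and inclination $\theta\in(0,\pi/2)$ on a zero background, the optimal error equals

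$$\ell w-\frac{rw^2}{\sin2\theta}\qquad\text{for }r\le\frac{\ell\sin2\theta}{2w}$$

(Theorem 4.4). The difficulty in passing to curves is that rank is not a local quantity: a row space may serve distant parts of the scratch at the same time. Lemma 4.2 resolves this. It shows that the gain made on one arc can be given up in exchange for a reduction of the rank, at the sharp rate and without harming the other rows.

For scratches of arbitrary shape we prove a coarser result. Let $L$ have rank at most $r$, and let $A$ arise by changing at most $a$ entries per row and $b$ entries per column, each by at most one. Then every solution of (1.1) is within $\ell_1$ distance $8rab$ of $L$ (Theorem 3.1). Consequently, a finite system of $C^1$ scratches is asymptotically removed at all ranks $o(1/w)$ that accommodate the background if and only if its tangents are almost nowhere parallel to an axis (Corollary 3.2).

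Problem (1.1) is NP-hard already for $r=1$ [6]; see [15] for approximation algorithms. The closest exact results known to us are those of Micchelli and Pinkus [13, 14], who solved its continuous version for totally positive kernels. A band of ones is not totally positive, since the tridiagonal $3\times3$ matrix of ones has determinant $-1$. Their duality argument, based on the Hobby–Rice theorem [8], offers another route to the lower bound in Theorem 4.4(i). It does not produce the smaller subspace that we need for localization.

In robust principal component analysis, exact recovery by convex relaxation is known under incoherence assumptions [2, 3]. In [1] these are replaced by a bound on the entries, and the squared Frobenius error then contains a term proportional to the total number of outliers. For the factorized form of (1.1), critical points and local minimizers are studied in [7, 10]. The dependence of the rank of an image on its orientation is exploited in [16]. We are not aware of an earlier result that locates the part of a scratch retained by (1.1). Our statements concern global minimizers and competitors of comparable cost. We make no claim that a particular algorithm finds them.

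**Outline.** Section 2 collects notation and two elementary facts. Arbitrary sets of outliers are treated in Section 3. Section 4 contains the elimination lemmas and the results for straight scratches. The critical angle is established in Section 5, and Section 6 gives some examples.

## 2. Prerequisites

### 2.1. Kernels and matrices

A *kernel* is an integrable real function $A(x,y)$ on a product of two intervals, possibly unbounded. Its *rows* are the functions $A_x=A(x,\cdot)$. By $\|\cdot\|$ we denote the $L_1$ norm of a kernel or of a row, and $\|z\|_J=\int_J|z|$. The Lebesgue measure of a set $S$ is $|S|$, and $1_S$ is its indicator function.

The rank of $X$ is the least $r$ such that $X(x,y)=\sum_{l=1}^ru_l(x)v_l(y)$ with integrable factors. The span of the $v_l$ in a shortest representation is the *row space* of $X$.

A matrix is identified with a kernel that is constant on the pixels of a square grid. Averaging over pixels and restricting to a rectangle increase neither the norm nor the rank. Hence a solution of (1.1) is also optimal among all kernels of rank at most $r$.

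### 2.2. Approximation by subspaces

For a finite-dimensional subspace $V\subset L_1$ it holds that

$$\inf\{\|A-X\|:X_x\in V\text{ for all }x\}=\int\operatorname{dist}(A_x,V)\,dx.\tag{2.1}$$

To see this, enumerate a countable dense subset of $V$ containing zero. Then take for $X_x$ its first element within $\operatorname{dist}(A_x,V)+\varepsilon\|A_x\|$ of $A_x$.

The second fact is the familiar bound on the total $\ell_1$ sensitivity of a subspace; cf. [4, 11].

**Lemma 2.1.** *If $Y$ has rank $k$, there is $H\ge0$ with $\|H\|\le k$ and $|Y(x,y)|\le\|Y_x\|H(y)$ almost everywhere.*

*Proof.* By Auerbach's lemma [12, Prop. 1.c.3], the row space has a basis of unit vectors $v_1,\dots,v_k$ whose coordinate functionals have norm one. Take $H=\sum_l|v_l|$. □

## 3. Recovery for arbitrary sets of outliers

Let $S$ be a set of finite measure. We denote the lengths of its sections by
$$a(x)=|\{y:(x,y)\in S\}|,\qquad b(y)=|\{x:(x,y)\in S\}|.$$

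**Theorem 3.1.** *Let $A=L+E+G$ be kernels with $|E|\le1_S$. Assume that $\|A-X\|\le\|A-L\|$ and $\operatorname{rank}(X-L)\le k$. Then for every $\tau>0$,*

$$\|X-L\|\le4k\tau+4\,|\{(x,y)\in S:a(x)b(y)>\tau\}|+4\|G\|.$$

For matrices with unit pixels, the choice $G=0$, $k=2r$ and $\tau=ab$ gives the bound stated in the introduction.

*Proof.* Let $Y=X-L$. The assumption implies $\|E-Y\|\le\|E\|+2\|G\|$. Since $|E-Y|\ge|E|+|Y|-2\min(|E|,|Y|)$ pointwise, we obtain

$$\|Y\|\le2\int_S\min(1,|Y|)+2\|G\|.\tag{3.1}$$

Let $S_\tau$ be the part of $S$ where $a(x)b(y)\le\tau$. Both section lengths are positive almost everywhere on $S$. Using $\min(1,|Y|)\le|Y|^{1/2}$, Lemma 2.1 and the Cauchy–Schwarz inequality, we get

$$\int_{S_\tau}\min(1,|Y|)\le\sqrt\tau\int_S\Big(\frac{\|Y_x\|}{a(x)}\Big)^{1/2}\Big(\frac{H(y)}{b(y)}\Big)^{1/2}\le\sqrt{k\tau\|Y\|}\le\frac{\|Y\|}4+k\tau.$$

The integral over $S\setminus S_\tau$ is at most $|S\setminus S_\tau|$. Inserting both estimates in (3.1) proves the assertion. □

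**Corollary 3.2.** *Let $\Gamma\subset\mathbb R^2$ be a finite union of compact $C^1$ arcs, parametrized by arc length, and let $S_w$ be its closed $w/2$-neighborhood. The following are equivalent.*

(i) *The tangent is parallel to a coordinate axis only on a null set of parameters.*

(ii) *Whenever $L_w$ and $X_w$ have rank $o(1/w)$, $|A_w-L_w|\le1_{S_w}$, and $\|A_w-X_w\|\le\|A_w-L_w\|$, it holds that $\|X_w-L_w\|=o(w)$.*

*Proof.* Assume (i) and fix $\varepsilon>0$. Choose finitely many closed subarcs without axis-parallel tangents such that the remaining arcs have total length at most $\varepsilon$. The $w/2$-neighborhood of the chosen arcs has sections of length at most $C_\varepsilon w$. That of the remaining arcs has area at most $\varepsilon w+O(w^2)$, and we put its contribution into $G$. Theorem 3.1 with $\tau=C_\varepsilon^2w^2$ gives $\|X_w-L_w\|\le4\varepsilon w+o(w)$.

Now assume that (i) fails. After possibly exchanging the axes, some subarc is the graph of a $C^1$ function $\eta$ for which the compact set $Z=\{\eta'=0\}$ has positive measure. By Sard's lemma, $\eta(Z)$ is a compact null set. It therefore meets only $o(1/w)$ cells of a partition of $\mathbb R$ into intervals of length $w/2$.

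Let $X_w(x,y)=1$ if $x\in Z$ and $y$ lies in the same cell as $\eta(x)$, and let $X_w(x,y)=0$ otherwise. This kernel has rank $o(1/w)$ and is supported in $S_w$. For $L_w=0$ and $A_w=1_{S_w}$, its cost is $\|A_w\|-w|Z|/2$. Hence $X_w$, and every kernel of no larger cost, has norm at least $w|Z|/2$. □

## 4. Elimination and straight scratches

In this section, $V$ is a finite-dimensional subspace of $L_1(\mathbb R)$ and $J\subseteq\mathbb R$ is measurable. We call a subspace $V'$ a *$(k,\kappa)$-reduction of $V$ off $J$* if $\dim V'\le\dim V-k$ and

$$\operatorname{dist}(f,V')\le\kappa\operatorname{dist}(f,V)\qquad\text{for every }f\in L_1(\mathbb R)\text{ vanishing on }J.$$

### 4.1. Elimination lemmas

The first lemma is a step of block Gaussian elimination.

**Lemma 4.1.** *Let $|\cdot|_*$ be a norm on $\mathbb R^k$, and let $\Psi:L_1(\mathbb R)\to\mathbb R^k$ be linear with $|\Psi z|_*\le\|z\|_J$. Let $\kappa\ge1$. Assume that a subspace $W\subseteq V$ satisfies $\Psi(W)=\mathbb R^k$ and*
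$$\|v\|_{J^c}\le\kappa|\Psi v|_*\qquad\text{for all }v\in W.$$
*Then $V$ has a $(k,\kappa)$-reduction off $J$.*

*Proof.* The space $V'=\{z1_{J^c}:z\in V,\ \Psi z=0\}$ has dimension at most $\dim V-k$. Let $f$ vanish on $J$ and let $z\in V$. Choose $v\in W$ with $\Psi v=\Psi z$. Then

$$\operatorname{dist}(f,V')\le\|f-z+v\|_{J^c}\le\|f-z\|_{J^c}+\kappa\|z\|_J\le\kappa\|f-z\|.\qquad\square$$

Let $K_t$ denote the indicator function of $[t-\frac12,t+\frac12]$, and put $D(t)=\operatorname{dist}(K_t,V)\in[0,1]$. The next lemma is the central estimate.

**Lemma 4.2.** *Let $t_i=t_0+i/2$ for $i=1,\dots,n$, and let $J$ contain the supports of the $K_{t_i}$. Then $V$ has a $(k,1)$-reduction off $J$ with*
$$k\ge\sum_{i=1}^n(1-D(t_i)).$$
*In particular, for every $T>0$ it has a $(k,1)$-reduction off $[-\frac12,T+\frac12]$ with*

$$k\ge2\int_0^T(1-D(t))\,dt.\tag{4.1}$$

*Proof.* We split $1,\dots,n$ into consecutive groups, closing a group as soon as the sum of its numbers $D(t_i)$ is at least one. From each closed group we discard the last index. The final group may remain unclosed, in which case it is kept entirely.

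For every group, the sum of $1-D(t_i)$ is at most the number of indices kept. Hence the total number $k$ of kept indices satisfies the asserted inequality. If $k=0$ we take $V'=V$. Otherwise the kept indices form runs $R$ of consecutive integers, separated by discarded indices, and

$$\sum_{i\in R}D(t_i)<1\qquad\text{for every run }R.\tag{4.2}$$

Let $C_j=[t_0+\frac{j-1}2,t_0+\frac j2)$, so that $K_{t_i}=1_{C_i}+1_{C_{i+1}}$ almost everywhere. For a run $R=\{i_0,\dots,i_1\}$ put $J_R=C_{i_0}\cup\dots\cup C_{i_1+1}$. These sets are pairwise disjoint because of the discarded indices. For $i\in R$ define

$$h_i=\sum_{j=i_0}^{i}(-1)^{i-j}1_{C_j}+\sum_{j=i+1}^{i_1+1}(-1)^{j-i-1}1_{C_j}.$$

This function equals one on $C_i\cup C_{i+1}$ and has opposite signs on every other pair of adjacent cells in $J_R$. Therefore $\int h_iK_{t_j}=\delta_{ij}$ for all kept indices $i,j$. Set

$$\Psi z=\Big(\int h_iz\Big)_{i\text{ kept}},\qquad|\alpha|_*=\sum_R\max_{i\in R}|\alpha_i|.$$

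Then $|\Psi z|_*\le\sum_R\|z\|_{J_R}\le\|z\|_J$.

For each kept index, let $v_i=K_{t_i}+e_i\in V$ be a best approximation, so that $\|e_i\|=D(t_i)$. Given $\alpha\ne0$, put $v=\sum\alpha_iv_i$ and $e=\sum\alpha_ie_i$. By (4.2) we have $\|e\|<|\alpha|_*$. Since $\Psi v=\alpha+\Psi e$, it follows that

$$|\Psi v|_*\ge|\alpha|_*-\|e\|_J>\|e\|_{J^c}=\|v\|_{J^c}.$$

In particular, the map $\alpha\mapsto\Psi v$ is injective and hence onto $\mathbb R^k$. Lemma 4.1 applies with $W=\operatorname{span}\{v_i\}$ and $\kappa=1$.

Finally, the right side of (4.1) is the mean over $t_0\in[0,\frac12)$ of the sum of $1-D$ over $(t_0+\frac12\mathbb Z)\cap[0,T]$. We choose an offset for which this sum is at least its mean. □

A second elimination lemma handles rows which follow the scratch without gaining anything. It uses the classical relation between diagonal dominance and rank; cf. [5].

**Lemma 4.3.** *Let $J_1,\dots,J_n\subseteq J$ be disjoint up to null sets, and let $\delta\in[0,1]$. Assume that there are nonzero $v_i\in V$ with $\|v_i\|_{J_i^c}\le(1+\delta)\|v_i\|_{J_i}$. Then $V$ has a $(k,1+2\delta)$-reduction off $J$ with $k\ge n/16$.*

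*Proof.* Normalize $\|v_i\|_{J_i}=1$. Select each index independently with probability $1/8$, and let $\omega_i$ be the sum of $\|v_i\|_{J_j}$ over the selected $j\ne i$. This variable has mean at most $1/4$ and is independent of the selection of $i$. By Markov's inequality, some outcome has $k\ge n/16$ selected indices with $\omega_i\le1/2$. We keep only these and recompute the $\omega_i$, which can only decrease.

For the kept indices let $(\Psi z)_i=\int_{J_i}z\operatorname{sign}v_i$, and let $|\cdot|_*$ be the $\ell_1$ norm. For $v=\sum\alpha_iv_i$ we have

$$|\Psi v|_*\ge\sum_i|\alpha_i|(1-\omega_i),\qquad\|v\|_{J^c}\le\sum_i|\alpha_i|(1+\delta-\omega_i)\le(1+2\delta)|\Psi v|_*.$$

The first inequality shows that $\alpha\mapsto\Psi v$ is bijective, so Lemma 4.1 applies. □

### 4.2. The exact error for a straight scratch

For $0<\theta<\pi/2$, consider the parallelogram

$$S=\{(x,y):0\le x\le\ell\cos\theta,\ |y\cos\theta-x\sin\theta|\le w/2\}$$

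of area $\ell w$, and put

$$\beta=\frac{w^2}{\sin2\theta},\qquad T=\frac{\ell\sin2\theta}{2w}.$$

**Theorem 4.4.** (i) *For every integer $0\le r\le T$,*
$$\min_{\operatorname{rank}(X)\le r}\|1_S-X\|=|S|-r\beta.$$

(ii) *Let $B$ be any kernel vanishing on all rows and all columns that meet $S$. Let $X$ minimize $\|B+1_S-X\|+\mu\operatorname{rank}(X)$, where $\mu>0$. If $\mu>\beta$, then $X$ vanishes almost everywhere on the rows that meet $S$. If $\mu<\beta$ and $T\ge1$, then it does not.*

(iii) *Both statements hold for the zero-one band matrix with $N$ rows whose $i$th row has ones in the columns $i,\dots,i+2q-1$. In this case $|S|=2qN$, $\beta=2q^2$ and $T=N/(2q)$.*

*Proof.* In the variables $t=x\sin\theta/w$ and $u=y\cos\theta/w$, the rows of $1_S$ are the functions $K_t$ with $0\le t\le T$, and $dx\,dy=2\beta\,dt\,du$. Let $V$ be the row space of $X$, and let $k$ be as in (4.1).

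(i) Since $k\le\dim V\le r$, we have
$$\|1_S-X\|\ge2\beta\int_0^TD\ge|S|-k\beta\ge|S|-r\beta.$$
For equality, approximate $K_t$ by $K_{j-1/2}$ when $j-1\le t<j$, for $j=1,\dots,r$, and by zero otherwise. On each of these $r$ intervals the mean error is $1/2$ instead of one.

(ii) By (2.1), $V$ minimizes $\int\operatorname{dist}((B+1_S)_x,V)\,dx+\mu\dim V$, and almost every row of $X$ is a best approximation from $V$. Passing to the reduction of Lemma 4.2 increases this functional by at most $k\beta-k\mu$. If $\mu>\beta$, we conclude that $k=0$ and $D=1$ on $[0,T]$.

Suppose that some $K_t$ with $t\in[0,T]$ had a nonzero best approximation $v$. Since $\|K_t-v\|=1$, at least half of the mass of $v$ lies on the support of $K_t$. Lemma 4.3 with $n=1$ and $\delta=0$ would then lower the dimension at no cost, which is impossible. This proves the first assertion. If $\mu<\beta$, $T\ge1$, and $X$ vanished on the rows of $S$, then adding one rank-one block from (i) would lower the objective.

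(iii) After rescaling, the rows are functions $K_t$ of weight $2q$, and their parameters form $q$ progressions of step $1/2$. We apply Lemma 4.2 to the progression with the largest sum of $1-D$. This gives $2q\sum_t(1-D(t))\le2q^2k$, which replaces (4.1). Conversely, approximating $2q$ consecutive rows by the $q$th of them lowers their error from $4q^2$ to $2q^2$. The rest of the proof is unchanged. □

## 5. The critical angle

### 5.1. Assumptions

Let $\eta:[0,1]\to\mathbb R$ be nondecreasing, and let $c:[0,1]\to(0,\infty)$ be the contrast. We assume that there is a finite partition of $[0,1]$ such that, on the closure of each piece, $\eta$ extends to a $C^1$ function and $c$ to a positive continuous function. Corners and upward jumps are allowed. We also assume that $\eta'$ is not zero almost everywhere. Put

$$\theta=\arctan\eta',\qquad m=\frac c{\cos\theta},\qquad s=\frac{\sin2\theta}c,$$

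and note that $sm=2\sin\theta$. The scratch of width $w$ is the kernel on $[0,1]\times\mathbb R$ given by

$$E_w(x,y)=\begin{cases}c(x)&\text{if }|y-\eta(x)|\cos\theta(x)\le w/2,\\0&\text{otherwise.}\end{cases}$$

Its row at $x$ has norm $wm(x)$.

Let $w\to0$ along a sequence. We consider kernels $A_w$, $L_w$, $X_w$ and integers $r_w$ such that

$$\|A_w-L_w-E_w\|=o(w),\qquad\operatorname{rank}(L_w)=o(1/w),\qquad wr_w\to\lambda\in(0,\infty),\tag{5.1}$$

$$\operatorname{rank}(X_w)\le r_w,\qquad\|A_w-X_w\|\le\inf_{\operatorname{rank}(X)\le r_w}\|A_w-X\|+o(w).\tag{5.2}$$

### 5.2. Main result

**Theorem 5.1.** *Under the assumptions of Section 5.1, there are a number $s_*>0$ and a subsequence along which the following statements hold.*

(i) *Above the critical value the scratch is removed:*
$$\int_{\{s>s_*\}}\|(X_w-L_w)_x\|\,dx=o(w).$$

(ii) *Below the critical value more than half of it is reproduced: for every measurable $B\subseteq\{s<s_*\}$,*
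$$\int_B\|(A_w-X_w)_x\|\,dx\le w\int_B\frac{\sqrt s}{\sqrt s+\sqrt{s_*}}\,m\,dx+o(w).$$

(iii) *With $\Lambda=\sup\{\int_Bm:B\subseteq[0,1],\ \int_Bsm\le2\lambda\}$, it holds that*
$$\int_{\{s<s_*\}}m\le\Lambda\le2\int_{\{s\le s_*\}}m.$$

*Remark 5.2.* A translation by $o(w)$ changes $E_w$ by $o(w)$ in norm, and hence so does averaging over pixels of size $o(w)$. By Section 2.1, the theorem therefore applies to solutions of the matrix problem (1.1) on such grids. It also covers a scratch that overwrites a fixed continuous background $L<1$ of finite rank with the value one. In that case $c(x)=1-L(x,\eta(x))$. Nothing is asserted on the level set $\{s=s_*\}$, where Theorem 4.4(i) shows that a partial fit can occur.

From now on we omit the index $w$ from kernels. For a subspace $V$ we define its error and its relative gain by

$$F(V)=\int_0^1\operatorname{dist}(E_x,V)\,dx,\qquad g_V(x)=1-\frac{\operatorname{dist}(E_x,V)}{wm(x)}\in[0,1].$$

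A closed interval in the interior of a piece of the partition is called *regular*. It is called *oblique* if in addition $s>0$ on it. The next two lemmas describe how dimensions are released and spent on such intervals.

**Lemma 5.3.** *Let $I=[p,q]$ be oblique, $t(x)=w^{-1}\int_p^x\sin\theta$, and $J=[-\frac12,t(q)+\frac12]$. There is a constant $C$ such that, for small $w$, some surjective linear isometry of $L_1(\mathbb R)$ has the following properties.*

(a) *It maps $E_x/(wm(x))$ to $K_{t(x)}+o(1)$, in norm and uniformly for $x\in I$.*

(b) *It maps $E_x$ to a function vanishing on $J$ whenever $\operatorname{dist}(x,I)\ge Cw$.*

*Consequently, for every finite-dimensional $V$ there is $V'$ with $g_{V'}(x)\ge g_V(x)$ whenever $\operatorname{dist}(x,I)\ge Cw$, and*

$$w(\dim V-\dim V')\ge\int_Ismg_V-o(1),\tag{5.3}$$

*where the error term does not depend on $V$.*

*Proof.* Let $I^+$ be an oblique interval containing $I$ in its interior. Define $u(\eta(x))=t(x)$ for $x\in I^+$, and extend $u$ affinely to a $C^1$ diffeomorphism of $\mathbb R$. We use the isometry $z\mapsto(z/u')\circ u^{-1}$.

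For $x\in I$, the function $E_x/(wm(x))$ equals $\cos\theta(x)/w$ on the interval of length $w/\cos\theta(x)$ centered at $\eta(x)$. We have $u'(\eta(x))=\cos\theta(x)/w$. By uniform continuity, $u'$ differs from this value by a factor $1+o(1)$ on that interval. This proves (a).

The set $u^{-1}(J)$ lies within $O(w)$ of $\eta(I)$, and every $E_x$ is supported within $O(w)$ of $\eta(x)$. If $\operatorname{dist}(x,I)\ge Cw$ and $w$ is small, monotonicity gives $\operatorname{dist}(\eta(x),\eta(I))\ge Cw\min_{I^+}\eta'$. This proves (b) for large $C$.

Finally, we apply (4.1) to the image of $V$. By (a) we have $1-D(t(x))=g_V(x)+o(1)$. Since $2w\,dt=sm\,dx$, this gives (5.3). □

**Lemma 5.4.** *Let $I$ be regular and let $d\ge1$ be fixed. There are subspaces $W=W_w$ with*

$$w\dim W\le\frac d2\int_Ism+o(1),\qquad\int_I\operatorname{dist}(E_x,W)\,dx\le\frac w{2d}\int_Im+o(w).$$

*Proof.* Split $I$ into $\lceil w^{-1/2}\rceil$ equal intervals $I'$. For each of them, choose $x'\in I'$ and a grid on the $y$-axis of mesh $h=w/(d\cos\theta(x'))$. At most $h^{-1}\int_{I'}\eta'+O(1)$ cells meet the supports of the rows $E_x$ with $x\in I'$. Let $W$ be spanned by the indicator functions of all these cells, for all $I'$.

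We approximate $E_x$ by rounding both endpoints of its support to the grid. For a uniformly distributed offset, each endpoint moves by $h/4$ on average. Hence some offset gives an error of at most $(h/2)\int_{I'}c$ on $I'$. Summing over $I'$ and using the uniform continuity of $\theta$ proves both estimates. □

Let $Y=X_w-L_w$, and let $V_w$ be its row space. By (5.1), $\limsup w\dim V_w\le\lambda$. If subspaces $V_w'$ satisfy $\limsup w\dim V_w'<\lambda$, then for small $w$ the sum of $L_w$ and any kernel with rows in $V'_w$ has rank at most $r_w$. Thus (2.1) and (5.2) give

$$F(V_w)\le\|E-Y\|\le F(V_w')+o(w).\tag{5.4}$$

In particular, $\|E-Y\|=O(w)$. We now fix a subsequence along which

$$g_{V_w}\to g\ \text{ weak-* in }L_\infty[0,1],\qquad\frac{\|E-Y\|-F(V_w)}w\to\sigma\ge0.$$

Then $0\le g\le1$. Put $\varphi(0)=0$ and $\varphi(d)=1-1/(2d)$ for $d\ge1$.

**Lemma 5.5.** *Let $U\subseteq[0,1]$ be measurable. Let $d$ be a measurable function on $U$ with finitely many values, all in $\{0\}\cup[1,\infty)$.*

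(a) *If $\int_Usm(d/2-g)<0$, then $\int_Um(\varphi(d)-g)\le-\sigma$.*

(b) *If $\frac12\int_Usmd<\lambda$, then $\int_Um\varphi(d)\le\int_0^1mg$.*

(c) *It holds that $\int_0^1smg\le\lambda$.*

*Proof.* Partition $U$ according to the value of $d$ and according to whether $s>0$ or $s=0$. Approximate these finitely many sets in measure by unions of finitely many regular intervals, all pairwise disjoint. For the subsets of $\{s>0\}$ the intervals can be taken oblique, since $\{s>0\}$ is open up to finitely many points. All integrands are bounded, so the integrals change by at most a prescribed $\varepsilon>0$.

(a) Starting from $V_w$, apply Lemma 5.3 successively to these oblique intervals. For small $w$, no application decreases the gain on the other intervals. Then add the spaces of Lemma 5.4 on all intervals where $d\ge1$. The margins of width $Cw$ contribute $O(w^2)$ to the error. The resulting spaces therefore satisfy

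$$w\dim V'_w\le\lambda+\int_Usm(d/2-g)+O(\varepsilon)+o(1),$$
$$\frac{F(V'_w)-F(V_w)}w\le-\int_Um(\varphi(d)-g)+O(\varepsilon)+o(1).$$

For small $\varepsilon$ we may apply (5.4), which bounds the last left side from below by $\sigma-o(1)$. Now let $\varepsilon\to0$.

(b) Apply (5.4) to the sum of the spaces from Lemma 5.4 alone.

(c) Take $U=[0,1]$ and $d=0$ in the dimension estimate above, and use $\dim V'_w\ge0$. □

*Proof of Theorem 5.1.* We first show that $\{sg>0\}$ has positive measure. Otherwise $\int mg\le\int_{\{s=0\}}m$. This contradicts Lemma 5.5(b), applied with $d=1$ on a short oblique interval and with $d$ sufficiently large on $\{s=0\}$. We may therefore define

$$s_*=\operatorname*{ess\,sup}_{\{g>0\}}s>0.$$

Next, apply Lemma 5.5(a) with $d=0$ to subsets $U\subseteq\{sg>0\}$ of arbitrarily small positive measure. This gives $\sigma\le\int_Umg$, and hence $\sigma=0$. Equivalently, the nonnegative functions

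$$e_w(x)=\frac{\|E_x-Y_x\|-\operatorname{dist}(E_x,V_w)}w\quad\text{tend to zero in }L_1[0,1].\tag{5.5}$$

*Proof of (ii).* We claim that for almost every $x$ with $s(x)<s_*$, and for all $d\ge1$,

$$\varphi(d)-g\le\frac s{s_*}\Big(\frac d2-g\Big)_+.\tag{5.6}$$

By continuity it suffices to treat a fixed rational $d$. If (5.6) fails, there are $s'\in(0,s_*)$ and a set $U_1\subseteq\{s<s'\}$ of positive measure on which $\varphi(d)-g>(s/s')(d/2-g)_+$.

The set $\{s>s',\ g>0\}$ has positive measure. After shrinking $U_1$ if necessary, we can choose a subset $U_2$ of it such that

$$\frac1{s'}\int_{U_1}sm\Big(\frac d2-g\Big)_+<\int_{U_2}mg<\int_{U_1}m(\varphi(d)-g).$$

Take $U=U_1\cup U_2$, with the value $d$ on $U_1$ and zero on $U_2$. The left inequality implies the hypothesis of Lemma 5.5(a), and the right one contradicts its conclusion. This proves (5.6).

Let $\rho=s(x)/s_*<1$. If $\rho=0$, letting $d\to\infty$ in (5.6) gives $g(x)=1$. Otherwise take $d=\rho^{-1/2}$. If $g(x)\ge d/2$, then (5.6) gives $1-g(x)\le\sqrt\rho/2$. If $g(x)<d/2$, it gives $(1-\rho)g(x)\ge1-\sqrt\rho$. In all cases,

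$$1-g\le\frac{\sqrt\rho}{1+\sqrt\rho}<\frac12\qquad\text{almost everywhere on }\{s<s_*\}.\tag{5.7}$$

By (5.1) and (5.5), the left side in (ii) equals $w\int_Bm(1-g)+o(w)$. This proves (ii).

*Proof of (iii).* Lemma 5.5(c) and (5.7) imply $\int_{\{s<s_*\}}sm\le2\lambda$, which gives the first inequality. By definition, $g=0$ almost everywhere on $\{s>s_*\}$. Hence, if $\int_Bsm<2\lambda$, Lemma 5.5(b) with $d=1$ yields
$$\frac12\int_Bm\le\int_0^1mg\le\int_{\{s\le s_*\}}m.$$
The case $\int_Bsm=2\lambda$ follows by shrinking $B$ slightly.

*Proof of (i).* We have $\|Y_x\|/w\le2m(x)+e_w(x)$. By (5.5), it suffices to show that $\|Y_x\|/w\to0$ in measure on every oblique interval $I\subseteq\{s>s_*\}$.

Suppose this fails. Along a further subsequence there are then $\varepsilon>0$ and sets $B_w\subseteq I$ with $|B_w|\ge\varepsilon$, on which $\|Y_x\|\ge\varepsilon w$ and $e_w=o(1)$ uniformly. For $x\in B_w$, let $v_x$ be the image of $Y_x/(wm(x))$ under the isometry of Lemma 5.3, and let $J_x$ be the support of $K_{t(x)}$. Then

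$$1-\|v_x\|_{J_x}+\|v_x\|_{J_x^c}\le\|K_{t(x)}-v_x\|\le1+o(1).$$

Since $\|v_x\|$ is bounded away from zero, it follows that $\|v_x\|_{J_x^c}\le(1+o(1))\|v_x\|_{J_x}$, uniformly on $B_w$.

The set $t(B_w)$ has measure at least $\varepsilon'/w$, where $\varepsilon'=\varepsilon\min_I\sin\theta$. Some translate of $\mathbb Z$ therefore meets it in at least $\varepsilon'/w$ points, and the corresponding intervals $J_x$ do not overlap. By Lemmas 4.3 and 5.3(b), we can remove $\varepsilon'/(16w)$ dimensions from $V_w$. In doing so, the errors of the rows at distance at least $Cw$ from $I$ grow by at most a factor $1+o(1)$.

On $I$ the loss is at most $w\int_Img_{V_w}$, which is $o(w)$ because $g=0$ there. We now add the space of Lemma 5.4, with $d=1$, on a fixed subinterval $I'\subseteq I$ with $0<\int_{I'}sm<\varepsilon'/16$. The resulting spaces satisfy

$$\limsup w\dim V'_w\le\lambda-\frac{\varepsilon'}{32},\qquad F(V'_w)\le F(V_w)-\frac w2\int_{I'}m+o(w).$$

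This contradicts (5.4). □

## 6. Some examples

### 6.1. A parabolic scratch

Let $\eta(x)=x^2/2$, $c=1$, and $0<\lambda<\sqrt2-1$. Here $s=2x/(1+x^2)$ is increasing and $\int_0^zsm=2(\sqrt{1+z^2}-1)$. Thus $\Lambda$ is the length of the arc over $[0,z]$, where $z=\sqrt{\lambda^2+2\lambda}$. Since $m$ is increasing, Theorem 5.1 gives a cut point $x_*\in[z/2,z]$. Along the subsequence, the scratch disappears to the right of $x_*$, while more than half of it is reproduced on every interval to the left.

### 6.2. Sharpness of the recovery bound

Let $L=0$, and let $A$ consist of $r$ diagonal blocks of ones, each with $b$ rows and $a$ columns. The solution of (1.1) is $X=A$, so that $\|X-L\|=rab$. Theorem 3.1 gives the bound $4rab$, whose order is therefore optimal.

### 6.3. Comparison with the singular value decomposition

Let $L=0$, and let $A$ be the $n\times n$ circulant matrix with $b$ consecutive ones per row, where $2\le b<n$. Its best rank-one approximation in the Frobenius norm is the constant matrix with entries $b/n$. This matrix has $\ell_1$ norm $nb$, so the whole mass of the scratch is spread over the image. By Theorem 3.1, every best rank-one approximation in the $\ell_1$ norm has norm at most $4b^2$, independently of $n$.

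## 7. Conclusion

We have shown that, along subsequences, best $\ell_1$ approximations of rank comparable to $1/w$ cut a thin monotone scratch on a low-rank background at a critical angle. The reason is that one unit of rank gains at most $w^2/\sin2\theta$ on a straight scratch of contrast one, and that this rank can be released locally and spent elsewhere.

We have not determined $s_*$ exactly or shown that it is independent of the subsequence. A first step would be the error of a straight scratch for $r>T$. There, the construction in Theorem 4.4 with $r$ equal intervals gives the upper bound $|S|T/(2r)$, and we do not know whether it is optimal. For scratches whose branches share rows or columns, only the coarser results of Section 3 apply.
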